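# Retuning Orchestra: Sharp Linear Probe Guarantees for Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation can learn from unlabelled data by dividing it into $G$ equally sized clusters that are stable under augmentation. Lubana et al. (2022) bound the linear probe error of such a model by a data term, a federation term, and a term $2\delta+(G-1)\delta^2$ in the inter-cluster mixing $\delta$. We improve all three. The data term loses its logarithm, the federation term disappears, and mixing is charged according to the number $b$ of clusters per class rather than $G$. With $M$ balanced classes, mixing is free when $2b\delta\le1$ and otherwise costs $O(b\delta^2\log M)$. When only the hard assignments are consistent, we determine the worst-case cost of mixing up to constants for $b\delta$ above a constant. In the many-class limit we determine it exactly: it is $\lambda/(1+\lambda)$, where $\lambda=2b\delta^2\log M$.

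## 1. Introduction

Clients in *federated learning* (FL) seldom hold labels. Orchestra (Lubana et al., 2022) trains without them. Each client clusters its representations, the server merges the local centroids into $G$ equally sized global clusters, and the model learns to assign a sample and its augmentations alike. The main guarantee for this pipeline, their Proposition 3.3, states that for $M$ classes and $G>4M+2$ the linear probe error satisfies

$$\mathcal E(f)<\frac{\phi\log G}{\rho_{G/2}}+O\big(\gamma(1-c^2)+2\delta+(G-1)\delta^2\big).\tag{1}$$

Here $\phi$ measures how often augmentation hides the label, $\rho_k$ is the $k$-way conductance of the augmentation graph, and $\gamma$ is a constant. The number $c$ is the fraction of samples on which federated and centralized clustering agree.

Bound (1) suggests that mixing must shrink like $G^{-1/2}$ and that every disagreement with centralized clustering hurts. We show that neither is true. Our contributions are as follows.

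- **A Stronger Guarantee (§3):** Under the exact consistency used to prove (1), we show
$$\mathcal E(f)\le \frac{10\phi}{\rho_{G+1}}+86\,b\delta^2\log\frac{eG}{b},$$
where $b=\lceil G/M\rceil$ for balanced classes. The last term is then smaller than in (1) by a factor of order $M/\log M$, and it can be dropped if $2b\delta\le1$. We also cover approximate consistency and finite samples.
- **A Probe That Cancels Mixing (§4):** The probe gives up a few random clusters and uses their centroids to cancel the interference among the others.
- **Matching Lower Bounds (§5):** For consistent hard assignments, this probe is optimal in order. With many classes, its constant is optimal too.

## 2. Preliminaries

**Self-Supervised Guarantees:** Bound (1) is derived from HaoChen et al. (2021), who prove error $\tilde O(\phi/\rho_{\lfloor D/2\rfloor}^2)$ for $D$-dimensional minimizers of the spectral contrastive loss. Their bound for approximate minimizers also depends on the dimension and an eigengap (see Saunshi et al., 2022). Wei et al. (2021) show that a consistent classifier with exactly $M$ non-negligible outputs recovers the classes when every class expands. Peng et al. (2015) and Gluch et al. (2021) prove related stability results for sparse partitions. Our Lemma A.1 is a counting argument in this tradition. Jiao et al. (2025) bound the error of representations matched to a mixture with orthogonal centres.

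**Federated Theory:** Dennis et al. (2021) analyze two-level clustering of fixed vectors. Later papers study self-supervised learning under non-IID data (Wang et al., 2023; Chen et al., 2026) and the convergence of federated spectral contrastive training (Jing et al., 2024). We know of no earlier improvement of the mixing term in (1), and of no lower bound for it.

**Nearly Orthogonal Features:** A sum of $b$ vectors with coherence $\delta$ creates interference at most $b\delta$. Garg et al. (2026) use this standard estimate for uniform linear readout, and our Proposition 3.2(a) is the same estimate. Better bounds are known for random supports and for high-probability readout (Tropp, 2008; Vompa, 2026). Here the features and the labelling are both worst case.

**Notations:** A sample $x$ is drawn from the mixture of the clients' distributions and has label $y(x)\in[M]$, with $M\ge2$. Its view $\tilde x\sim\mathcal T(x)$ lies in a finite set whose elements all have positive probability. As in (1), we assume that some map $U$ on views satisfies $\Pr[U(\tilde x)\ne y(x)]\le\phi$.

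The augmentation graph weights a pair of views by the probability that two independent augmentations of one sample produce that pair. For a set $V$ of views, put $t_V(x)=\Pr[\tilde x\in V\mid x]$. The conductance of $V$ is then $1-\mathbb E t_V^2/\mathbb E t_V$. We let $\rho_k$ be the minimum, over partitions into $k$ non-empty sets, of the largest conductance. If there are fewer than $k$ views, we set $\rho_k=1$. Merging sets never raises the largest conductance, so $\rho_k$ is non-decreasing in $k$.

A representation $f$ maps samples and views to $\mathbb R^D$. Given centroids $\mu\in\mathbb R^{D\times G}$ with $G\ge2$, the score vector $s(x)$ is $\mu^\top f(x)$ times a positive scalar. The scalar may depend on $x$, which covers normalization and temperature. The soft assignment is $P_f(x)=\operatorname{softmax}(s(x))$, and the hard assignment $a(x)$ is the first index maximizing $s(x)$. We write

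$$\eta=\Pr[a(x)\ne a(\tilde x)],\qquad b=\Big\lceil G\max_m\Pr[y=m]\Big\rceil .$$

The model is *exactly consistent* if $P_f(x)=P_f(\tilde x)$ almost surely, which implies $\eta=0$. The probe error $\mathcal E(f)$ is the infimum of the errors of the classifiers $\arg\max_mW_m^\top f(x)$, with ties counted as errors. We write $e_g$ for basis vectors and $\mathbf 1_S$ for indicator vectors. The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

## 3. Mixing: How Much Dissonance a Probe Can Bear

We first put mixing in a scale-free form, since rescaling $f$ does not change $\mathcal E(f)$.

**Definition 3.1 (Clustered Representation).** For $\delta\in[0,1)$, let
$$C_g=\{x:\ s_g(x)>0\text{ and }|s_h(x)|\le\delta\,s_g(x)\text{ for all }h\ne g\}.$$
For $\nu\in[0,1)$, the pair $(f,\mu)$ is *$(\delta,\nu)$-clustered* if $\Pr[C_g]\ge(1-\nu)/G$ for every $g$.

The case $\nu=0$ describes equally sized clusters with mixing $\delta$. The proof of (1) takes unit score vectors and uses its mixing parameter, say $\delta_0$, to bound the size of their off-cluster entries. That gives Definition 3.1 with $\delta^2\le2\delta_0^2$ whenever $(G-1)\delta_0^2\le1/2$. Outside this range, (1) is of order one.

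The absolute values are needed. The points $\pm e_1,\dots,\pm e_{G/2}$ have no positive cross-similarity, yet the probe error is at least $1/2$ if antipodal points share a label.

**Proposition 3.2 (Main Result).** *Let $(f,\mu)$ be $(\delta,\nu)$-clustered and let $\rho_{G+1}>0$. Then*
$$\mathcal E(f)\le10\,\frac{\phi+2\eta}{\rho_{G+1}}+2\nu+\Gamma,\tag{2}$$
*where $\Gamma$ may be any of the following.*

*(a) If $2b\delta\le1$, then $\Gamma=0$.*

*(b) If $\delta>0$, then for every $\epsilon\in(0,1)$,*
$$\Gamma=\Big(1+\frac1{3b\delta}\Big)\frac{\Lambda}{1+\Lambda}+2\epsilon,\qquad \Lambda=2b\delta^2\Big(\sqrt{\log\tfrac M\epsilon}+\sqrt{\log\tfrac1\epsilon}\Big)^2 .$$

*(c) If the model is exactly consistent, then $\Gamma=86\,b\delta^2\log(eG/b)$.*

For $0<b\delta^2<1$, part (a) and part (b) with $\epsilon=b\delta^2$ together give
$$\Gamma\le17\,b\delta^2\log\frac{M}{b\delta^2}.\tag{3}$$

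*The cost of mixing thus depends on how many clusters one class occupies, and only logarithmically on the total number.* For example, with balanced classes and $G=5M$, mixing up to $0.1$ is free for every $M$.

**Comparison with (1):** The proof of (1) uses minimality of the training loss to conclude exact consistency, so part (c) is the case to compare. Since $b\log(eG/b)\le G$, our mixing term is at most a constant multiple of theirs for all class proportions. We need no lower bound on $G$ in terms of $M$ and no assumption on the hypothesis class.

The index $G+1$ also matters. Exact consistency splits the graph into at least $G$ components, so the quantity $\rho_{G/2}$ in (1) is in fact zero. The first conductance that can be positive is $\rho_{G+1}$.

Parts (a) and (b) need only approximate consistency, which the training loss controls. Let $\mathcal L$ be the expected cross-entropy between $P=P_f(x)$ and $Q=P_f(\tilde x)$. Suppose $j=a(\tilde x)\ne a(x)$, so that $P_j\le1/2$. If $Q_j\le1/2$, then $P^\top Q\le1/2$. Otherwise $P^\top Q\le P_jQ_j+(1-P_j)(1-Q_j)\le1/2$. Jensen's inequality now gives $\eta\le\mathcal L/\log2$.

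**Federation:** Proposition 3.2 holds however the centroids were computed. The proof of (1) measures mixing against the federated centroids, and with that convention *the term in $c$ is unnecessary*. If instead mixing is known only for the centralized clusters, we pay only for clusters that federation damages badly.

**Proposition 3.3.** *Let $\rho_{G+1}>0$ and $\|f(x)\|=1$. Let $(f,\mu)$ be $(\delta,0)$-clustered with $\delta\le1/8$, and assume $\|f(x)-\mu_g\|\le1/8$ on $C_g$. Let $\hat C_1,\dots,\hat C_G$ be any partition into sets of mass $1/G$, with means $\hat\mu_g$. Let $\hat\eta$ be the inconsistency of the hard assignments to $\hat\mu$, and let $\beta$ be the fraction of indices $g$ with $\Pr[\hat C_g\mid C_g]<3/4$. Then, with $\Gamma$ from (a) or (b),*
$$\mathcal E(f)\le10\,\frac{\phi+2\hat\eta}{\rho_{G+1}}+5\beta+\Gamma .$$

Markov's inequality gives $\beta\le4(1-c)$, and $\beta$ can vanish even when $c=3/4$.

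The clustering and consistency hypotheses can also be checked on the clients' training data.

**Corollary 3.4.** *Suppose the clients hold $N$ independent pairs $(x_i,\tilde x_i)$ whose laws average to that of $(x,\tilde x)$. Let $\mathcal H$ be a finite set of triples $(f,\mu,\delta)$, let $\alpha\in(0,1)$, and put $L=\log((G+1)|\mathcal H|/\alpha)$. With probability at least $1-\alpha$, every triple for which each $C_g$ contains $N/G$ samples satisfies Proposition 3.2(a,b) with*
$$\nu=\sqrt{2GL/N},\qquad \eta\le2\eta_N+2L/N,$$
*where $\eta_N$ is the empirical inconsistency.*

## 4. Method: Letting a Few Players Rest

We outline the construction of the probe here and defer all proofs to the appendix.

**Labelling the Clusters:** A consistent cluster that holds substantial mass from two classes can be cut into two sparse sets. The graph has no partition into $G+1$ sparse sets, so most clusters must be nearly pure. We give each cluster its majority label, and write $S_m$ for the set of clusters labelled $m$.

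**Cancelling Interference:** The obvious weights $W_m=\sum_{g\in S_m}\mu_g$ suffer interference up to $b\delta$. We instead use $W_m=\sum_{g\in S_m}w_g\mu_g$, with independent coefficients

$$w_g=\begin{cases}1&\text{with probability }1-p,\\-(1-p)/p&\text{with probability }p.\end{cases}\tag{4}$$

Clusters with a negative coefficient are given up. In return, the interference at every sample has mean zero and variance at most $b\delta^2(1-p)/p$. Its maximum over the $M$ classes stays below one roughly when $p/(1-p)>2b\delta^2\log M$. This is an application of Maurey's sampling argument (Pisier, 1981).

**Repairing the Rest:** Under exact consistency, the remaining errors can be corrected in rounds of geometrically decreasing cost. Iterating on a residual in this way is an idea from de Leeuw et al. (1977) and Lyubarskii and Vershynin (2010).

## 5. Sharpness: The Hardest Piece

Let $\mathcal E^*(M,b,\delta)$ be the supremum of $\mathcal E(f)$ over all $(\delta,0)$-clustered instances with $M$ equally likely classes, $G=Mb$, $\phi=\eta=0$ and $\rho_{G+1}>0$. This is the error attributable to mixing alone. It is zero when $2b\delta\le1$.

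**Proposition 5.1.**

*(i) If $M\to\infty$, $b/\log M\to\infty$ and $2b\delta^2\log M\to\lambda\in(0,\infty)$, then*
$$\mathcal E^*(M,b,\delta)\longrightarrow\frac{\lambda}{1+\lambda}.$$

*(ii) There is an absolute constant $B_0$ such that, whenever $M\ge2$, $b\delta\ge B_0$ and $b\delta^2<1$,*
$$\mathcal E^*(M,b,\delta)\asymp\min\Big\{1,\ b\delta^2\log\frac M{b\delta^2}\Big\}.$$

In the hard instances the centroids are the cluster means, and the lower bounds also hold against probes with bias terms. *In the limit (i), no linear probe has a better worst case than (4).*

The next result addresses part (c) and the data term.

**Proposition 5.2.** *Let $G=Mb$, with equally likely classes.*

*(i) If $b\delta\ge256$ and $b\delta^2\le1$, some exactly consistent $(\delta,0)$-clustered instance with $\phi=0$ and $\rho_{G+1}\ge1/2$ has $\mathcal E(f)\ge b\delta^2/8192$.*

*(ii) For all $\rho,\epsilon\in(0,1/2]$, there are two $(0,0)$-clustered instances with $\rho_{G+1}\ge\rho$ and $\mathcal E(f)\ge\epsilon$. One has $\eta=0$ and $\phi\le4\rho\epsilon$. The other has $\phi=0$ and $\eta\le4\rho\epsilon$.*

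## 6. Conclusion

Balanced, consistent clusters support a linear probe under far more mixing than (1) allows, wherever their centroids come from. For consistent hard assignments, the worst case follows the law $\lambda/(1+\lambda)$.

Two limitations remain. Under exact consistency, our upper and lower bounds on the mixing term differ by a factor $\log M$, so they match only for bounded $M$. Also, like (1), our guarantee concerns a given representation and does not show that training finds one.

## References

- Chen, X., Yang, N., Wang, S., Yuan, D. Understanding the robustness of distributed self-supervised learning frameworks against non-IID data. arXiv:2607.02447, 2026.
- de Leeuw, K., Kahane, J.-P., Katznelson, Y. Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris*, 1977.
- Dennis, D. K., Li, T., Smith, V. Heterogeneity for the win: One-shot federated clustering. *ICML*, 2021.
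- DeVore, R. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- Garg, N., Kleinberg, J., Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
- Gluch, G., Kapralov, M., Lattanzi, S., Mousavifar, A., Sohler, C. Spectral clustering oracles in sublinear time. *SODA*, 2021.
- HaoChen, J. Z., Wei, C., Gaidon, A., Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Harsha, P., Klivans, A., Meka, R. An invariance principle for polytopes. *J. ACM*, 2012.
- Jiao, Y., Ma, W., Sun, D., Wang, H., Wang, Y. Self-supervised learning as distribution matching. arXiv:2502.14424, 2025.
- Jing, S., Yu, A., Zhang, S., Zhang, S. FedSC: Provable federated self-supervised learning with spectral contrastive objective over non-i.i.d. data. *ICML*, 2024.
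- Lubana, E. S., Tang, C. I., Kawsar, F., Dick, R. P., Mathur, A. Orchestra: Unsupervised federated learning via globally consistent clustering. *ICML*, 2022.
- Lyubarskii, Y., Vershynin, R. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
- Peng, R., Sun, H., Zanetti, L. Partitioning well-clustered graphs: Spectral clustering works! *COLT*, 2015.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- Saunshi, N., et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.
- Tropp, J. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 2008.
- Vompa, E. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.
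- Wang, L., et al. Does learning from decentralized non-IID unlabeled data benefit from self supervision? *ICLR*, 2023.
- Wei, C., Shen, K., Chen, Y., Ma, T. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

# Appendix

## A. Deferred Proofs

### A.1. Background

We use the inequalities of Chernoff, Hoeffding and Bernstein, and two further classical facts.

- *Prékopa's theorem:* integrating out some of the variables of a log-concave function leaves a log-concave function.
- *Sauer's lemma:* open halfspaces through the origin of $\mathbb R^d$ cut at most $(en/d)^d$ subsets from any $n\ge d$ points.

### A.2. Balanced, consistent clusters are nearly pure

**Lemma A.1.** *Let $a$ be any map from samples and views to $[G]$, with inconsistency $\eta$. Put $\theta=\phi+2\eta$ and $\rho=\rho_{G+1}>0$. Let $I\subseteq[G]$ and $0<q\le1/G$. For each $g\in I$, let $C'_g\subseteq\{x:a(x)=g\}$ have mass $q$, and put $\Delta_g=q-\max_m\Pr[x\in C'_g,\,y=m]$. Then*
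$$\sum_{g\in I}\Delta_g\le\frac{5\theta}\rho+\frac{2(G-|I|)}G .$$

*Proof.* Tag a sample by $(a(x),y(x))$ and a view by $(a(\tilde x),U(\tilde x))$. For a set $A$ of tags, let $n(A)$ be the probability that the sample's tag lies in $A$. Let $d(A)$ be the probability that exactly one of the two tags lies in $A$. Call $A$ *sparse* if $d(A)<\rho\,n(A)$.

Suppose $A$ is sparse, and let $V$ be the set of views with tags in $A$. Write $\mathbb E t_V=\alpha+\alpha'$, where $\alpha$ is the contribution of the samples with tags in $A$. Then $d(A)=n(A)-\alpha+\alpha'$, so $\alpha>0$ and $V$ is non-empty. By Cauchy–Schwarz,
$$\frac{\mathbb E t_V^2}{\mathbb E t_V}\ge\frac{\alpha^2}{n(A)(\alpha+\alpha')}\ge\frac{\alpha-\alpha'}{n(A)}=1-\frac{d(A)}{n(A)} .$$
Thus $V$ has conductance below $\rho$. It follows that *a partition of the tags into sparse sets has at most $G$ parts*.

Let $\theta_g$ be the probability that the two tags differ and $g\in\{a(x),a(\tilde x)\}$. Then $\sum_g\theta_g\le\theta$. We have $d(A)\le\theta$ for every $A$, and $d(A)\le\theta_g$ when $A$ lies in the row $\{g\}\times[M]$.

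Call $g\in I$ *bad* if $\theta_g\ge\rho q$, *split* if $\theta_g<\rho\Delta_g/2$, and *whole* otherwise. Whole rows are sparse. A split row is a disjoint union of two sparse sets. To see this, add the labels one at a time to the lighter of two groups, measuring mass inside $C'_g$. The final masses differ by at most $q-\Delta_g$, so each is at least $\Delta_g/2$.

Let $n_0$ and $n_2$ count the bad and the split rows. Let $n_1=n_0+G-|I|$ count the rows that are bad or outside $I$. We claim that
$$n_2\le2n_1+\frac{2\theta}{\rho q}.\tag{5}$$

If $n_1=0$, the tags split into $G+n_2$ sparse sets, so $n_2=0$. Otherwise put $j=\lfloor\theta/(\rho q)\rfloor+1$. The claim is clear if $n_2<j$. If $n_2\ge j$, merge the $n_1$ leftover rows with $j$ split rows. Their union has mass at least $jq>\theta/\rho$, so it is sparse. We obtain a partition into $(G-n_1-j)+(n_2-j)+1$ sparse sets. Hence $n_2\le n_1+2j-1$, which gives (5) because $n_1\ge1$.

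Finally, $qn_0\le\sum_{\rm bad}\theta_g/\rho$, and so
$$\sum_{g\in I}\Delta_g\le q(n_0+n_2)+\frac2\rho\sum_{\rm whole}\theta_g\le\frac3\rho\sum_{\rm bad}\theta_g+\frac2\rho\sum_{\rm whole}\theta_g+\frac{2\theta}\rho+2q(G-|I|).$$
The right side is at most the stated bound. ∎

### A.3. Proposition 3.2

Recall that we must prove (2) for three choices of $\Gamma$. Put $q=(1-\nu)/G$ and choose $C'_g\subseteq C_g$ of mass exactly $q$. This is possible after attaching an independent uniform variable to each sample, which changes none of our quantities. We carry along an index set $I$, which is $[G]$ here and will be smaller in §A.4.

**Reduction.** Suppose $b_m$ of the sets $C'_g$ with $g\in I$ have majority label $m$, and let $E_m$ be the sum of their $\Delta_g$. Then $b_mq-E_m\le\Pr[y=m]\le b/G$. Keep $\min\{b,b_m\}$ of these indices and call the result $S_m$.

If $b_m>b$, the dropped mass is $(b_m-b)q\le E_m+b_m\nu/G$. So the total dropped mass is at most $\sum_g\Delta_g+\nu$.

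We construct a probe that outputs $m$ on $\bigcup_{g\in S_m}C'_g$ for every $m$, apart from a set of total mass at most $\Gamma$. It then follows that
$$\mathcal E(f)\le(1-|I|q)+\nu+2\sum_{g\in I}\Delta_g+\Gamma.\tag{6}$$
With $I=[G]$, Lemma A.1 turns (6) into (2).

A linear classifier on $s(x)$ is a linear classifier on $f(x)$, and positive rescaling does not affect its output. For $x\in C_g$ we may therefore work with $z=s(x)/s_g(x)$. This vector has $z_g=1$ and $|z_h|\le\delta$ for $h\ne g$.

**Part (a).** Use the weights $\mathbf 1_{S_m}$. If $g\in S_m$, class $m$ scores at least $1-(b-1)\delta>b\delta$. Every other class scores at most $b\delta$.

**Part (b).** Put $\ell=\Lambda/(2b\delta^2)$ and $p=(1+\frac1{3b\delta})\frac\Lambda{1+\Lambda}$. We may assume $p<1$. The definition of $p$ rearranges to
$$p=\ell\,\big[2(1-p)b\delta^2+2\delta/3\big].$$

The coefficients (4) have mean $0$, variance $(1-p)/p$, and size at most $1/p$. Fix $x\in C'_g$ with $g\in S_m$, and put $X_k=\sum_{h\in S_k\setminus\{g\}}w_hz_h$. For $0\le t\le1$ and either sign, Bernstein's inequality gives
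$$\Pr[\pm X_k\ge t]\le\exp\Big(-\frac{pt^2}{2(1-p)b\delta^2+2\delta/3}\Big)=e^{-\ell t^2}.$$

Take $t=\sqrt{\log(1/\epsilon)/\ell}$, so that $1-t=\sqrt{\log(M/\epsilon)/\ell}$. The probe outputs $m$ if $w_g=1$, $X_m>-t$, and $X_k<1-t$ for all $k\ne m$. These conditions fail with probability at most $p+2\epsilon$. Averaging over $x$ shows that some choice of $w$ fails on mass at most $p+2\epsilon$.

**Part (c).** By exact consistency, $P_f$ is constant on each component of the graph. There are at most $G$ components, because $\rho_{G+1}>0$. So $P_f(x)$ takes at most $G$ values outside a null set. Different clusters have different maximizing indices, so it takes exactly one value on each $C_g$.

The scores on $C_g$ therefore lie on a line parallel to $\mathbf 1$. Since $\delta<1$, the inequalities of Definition 3.1 cut a compact segment from this line. Rescale its endpoints to have $z_g=1$, and call them the two *generators* of $g$. A probe that outputs $m$ on both generators outputs $m$ almost everywhere on $C_g$.

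*Claim.* For every $S\subseteq[G]$ of size $k\ge1$, there are a vector $w$ and at most $86k^2\delta^2\log(eG/k)$ exceptional indices with the following property. For every other index $g$ and each of its generators $z$, we have $w^\top z>1/2$ if $g\in S$ and $w^\top z<1/2$ if $g\notin S$.

Apply the claim to each non-empty $S_m$, and give the other classes weight zero. The function $k\log(eG/k)$ increases on $[1,G]$, and $\sum_m|S_m|\le G$. So there are at most $86\,Gb\delta^2\log(eG/b)$ exceptional indices in total. Each costs mass $q\le1/G$, which proves (c).

*Proof of the claim.* Let $\chi_g=1$ on $S$ and $\chi_g=-1$ elsewhere. For $j\ge0$ put
$$A_j=k4^{-j},\qquad\tau_j=2^{-j-2},\qquad L_j=\log(e2^jG/k)\ge1.$$
Starting from $d^0=\mathbf 1_S$, we construct vectors $w^j$ and non-negative vectors $d^j$ with $\|d^j\|_1\le A_j$. They will satisfy
$$\chi_g\langle w^j,z\rangle\ge d^j_g-\tau_j-d_g^{j+1}\tag{7}$$
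for each generator $z$ of each index $g$ that is not drawn in round $j$.

Let $v=(\chi_gd^j_g)_g$. If $\delta\|d^j\|_1\le\tau_j$, take $w^j=v$ and $d^{j+1}=0$, and stop. This happens after finitely many rounds, since $A_j/\tau_j\to0$.

Otherwise $A_j\delta>\tau_j$. Draw $N_j=\lceil2L_j(A_j\delta/\tau_j)^2\rceil$ independent indices $h_i$ from the distribution $d^j/\|d^j\|_1$, and set
$$w^j=v-\frac{\|d^j\|_1}{N_j}\sum_i\chi_{h_i}e_{h_i}.$$
For a generator $z$ of any index $g$, the variable $X_z=\langle w^j,z-e_g\rangle$ has mean zero. Hoeffding's inequality gives $\Pr[|X_z|\ge u]\le2e^{-L_ju^2/\tau_j^2}$. Therefore
$$\mathbb E(|X_z|-\tau_j)_+\le\int_{\tau_j}^\infty\frac{2u}{\tau_j}e^{-L_ju^2/\tau_j^2}\,du\le\tau_je^{-L_j}.$$

Let $d_g^{j+1}$ be the larger value of $(|X_z|-\tau_j)_+$ over the two generators of $g$. Then $\mathbb E\|d^{j+1}\|_1\le2G\tau_je^{-L_j}\le A_{j+1}$, and we fix a draw with $\|d^{j+1}\|_1\le A_{j+1}$. If $g$ was not drawn, then $\langle w^j,z\rangle=v_g+X_z$, so (7) holds.

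Put $w=\sum_jw^j$. The sum is finite, so $\sum_j\tau_j<1/2$. For an index $g$ that is never drawn, summing (7) gives $\chi_gw^\top z>\mathbf 1_S(g)-1/2$, as required. The number of draws is
$$\sum_jN_j\le48k^2\delta^2\log\frac{eG}k\sum_{j\ge0}(1+j)4^{-j}\le86k^2\delta^2\log\frac{eG}k.\qquad∎$$

### A.4. Proposition 3.3 and Corollary 3.4

*Proof of Proposition 3.3.* The matrix $B_{jh}=G\Pr[C_j\cap\hat C_h]$ is doubly stochastic, and $\|\hat\mu_h-\sum_jB_{jh}\mu_j\|\le1/8$. Let $I=\{g:B_{gg}\ge3/4\}$.

Take $g\in I$, $x\in C_g$ and $h\ne g$. Then $B_{gh}\le1/4$ and $\mu_g^\top f(x)\ge7/8$. Hence
$$(\hat\mu_g-\hat\mu_h)^\top f(x)\ge\mu_g^\top f(x)\Big(\frac{3-\delta}4-\frac{1+3\delta}4\Big)-\frac14\ge\frac78\cdot\frac38-\frac14>0 .$$
So the hard assignment to $\hat\mu$ sends all of $C_g$ to $g$. Applied to this assignment, Lemma A.1 gives $\sum_{g\in I}\Delta_g\le5(\phi+2\hat\eta)/\rho_{G+1}+2\beta$. Substitute this into (6), with the probe built from $\mu$. ∎

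*Proof of Corollary 3.4.* Fix a triple. If $\Pr[C_g]<(1-\nu)/G$, Chernoff's bound shows that $C_g$ receives $N/G$ samples with probability at most $e^{-N\nu^2/(2G)}=e^{-L}$. Likewise, except with probability $e^{-L}$,
$$\eta-\eta_N\le\sqrt{2\eta L/N}\le\eta/2+L/N.$$
A union bound completes the proof. If $\nu\ge1$, the conclusion is trivial. ∎

### A.5. Proposition 5.1

Recall that we must prove the limit $\lambda/(1+\lambda)$ in (i) and the order of magnitude in (ii). In case (i) we have $b\delta\to\infty$, and $\Lambda\to\lambda$ for each fixed $\epsilon$. So Proposition 3.2(b) gives the upper bound. In case (ii) the upper bound is (3).

For the lower bounds, split $[G]$ into blocks $S_1,\dots,S_M$ of size $b$. Let $\xi\in\mathbb R^G$ be a mean-zero random vector with $\|\xi\|_\infty\le\delta/(1+\delta)$. A sample is a pair $(g,\xi)$, with $g$ uniform and independent of $\xi$. Its label is the index of the block containing $g$, and its representation is $e_g+\xi$.

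Each cluster has two equally likely views, both represented by $\mu_g=e_g$. The instance is $(\delta,0)$-clustered and has $\phi=\eta=0$. Among any $G+1$ parts, one contains no complete pair of views, so $\rho_{G+1}\ge1/2$.

Given a probe, let $R_m$ be the set of representations on which class $m$ strictly wins. These sets are convex and disjoint. Let $\psi(z)\propto(1-z^2)_+^4$, scaled so that $\int\psi^2=1$. The density $\psi^2$ is symmetric and log-concave.

**Lemma A.2.** *Fix $\kappa\in(0,1/10]$, and put*
$$\sigma=\frac{\delta}{(1+\delta)(1+2\kappa)},\qquad\lambda'=2(1-\kappa)b\sigma^2\log M,\qquad p=\min\Big\{1-\kappa,\frac{\lambda'}{1+\lambda'}\Big\}.$$
*If $M$ and $T=b\sigma$ exceed a constant depending only on $\kappa$, then $\mathcal E^*\ge(1-2\kappa)^2(p-\sigma/\kappa)$.*

*Proof.* Take
$$\xi=\sigma\Big(r+\kappa Z+\kappa\sum_mt_m\mathbf 1_{S_m}\Big).$$
Here the $r_g$ are uniform signs, the $Z_g$ have density $\psi^2$, and the $t_m$ are uniform on $[-1,1]$, all independent. We show that a class with too many well-classified clusters captures far more than a $1/M$ share of the pure noise $\xi$.

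Fix a probe $W$. Let $\Pi$ be the orthogonal projection onto the span of $W_1,\dots,W_M$, and put $\ell_g=\|\Pi e_g\|^2$. Since $\sum_g\ell_g\le M$, at least $(1-\kappa)M$ classes satisfy $\sum_{g\in S_m}\ell_g\le1/\kappa$. Call these classes *typical*, and fix one of them, $m$.

Let $J=\{g\in S_m:\ell_g\le1/T\}$, so that $|S_m\setminus J|\le T/\kappa$. In Steps 1–5 we condition on the signs $r_g$ with $g\notin J$. Write $F(u)$ for the conditional probability that $u+\xi\in R_m$.

*Step 1: Smoothness.* Let $\Psi(z)=\Pr[\sigma(z+\kappa Z)\in R_m]$. We claim that its directional derivatives satisfy
$$|\partial_v^j\Psi|=O_\kappa(\|\Pi v\|^j),\qquad j=1,2,3.\tag{8}$$
Since $\Psi(z)$ depends only on $\Pi z$, it suffices to prove this with $\|v\|$ in place of $\|\Pi v\|$.

Let $\Omega_g$ be independent variables with density proportional to $|\hat\psi|^2$. They are symmetric, and they have a finite sixth moment because $\psi'''\in L^2$. By Plancherel's theorem, for $0\le i\le3$,
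$$\|\partial_v^i\psi^{\otimes G}\|_2^2=\mathbb E\Big(\sum_gv_g\Omega_g\Big)^{2i}=O(\|v\|^{2i}),$$
since only even powers survive in the expansion. The Leibniz rule and Cauchy–Schwarz then give $\|\partial^j_v(\psi^{\otimes G})^2\|_1=O(\|v\|^j)$. This proves (8), because $\Psi$ is the convolution of an indicator with the density of $\kappa Z$.

*Step 2: Averaging.* Define $\tilde F$ like $F$, with the signs $r_g$ for $g\in J$ replaced by independent standard Gaussians. We replace them one at a time, following Lindeberg's method (see Harsha et al., 2012, for its use on polytopes). The first two moments agree, so Taylor's theorem and (8) give
$$\sup_u|F(u)-\tilde F(u)|=O_\kappa\Big(\sum_{g\in J}\ell_g^{3/2}\Big)=O_\kappa(T^{-1/2}).$$
By Prékopa's theorem, $\tilde F$ is log-concave.

Let $A=\{g\in J:F(e_g)\ge2\kappa\}$ and $n=|A|$. Until Step 6, suppose that $n\ge(1-p)b$. Log-concavity gives $\tilde F(\mathbf 1_A/n)\ge\min_{g\in A}\tilde F(e_g)$, and hence
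$$F(\mathbf 1_A/n)\ge2\kappa-O_\kappa(T^{-1/2}).$$

*Step 3: Centring.* Subtracting $\mathbf 1_{S_m}/b$ from the argument amounts to shifting $t_m$ by $1/(\kappa T)$. This changes $F$ by $O_\kappa(1/T)$. By (8), adding back $\mathbf 1_{S_m\setminus J}/b$ changes $F$ by $O_\kappa(\sqrt T/(b\sigma))=O_\kappa(T^{-1/2})$.

So the vector $\vartheta=(\mathbf 1_A/n-\mathbf 1_J/b)/\sigma$ satisfies $F(\sigma\vartheta)\ge2\kappa-O_\kappa(T^{-1/2})$. It is supported on $J$, and
$$\|\vartheta\|_\infty\le\frac1{\kappa T},\qquad\|\vartheta\|^2\le\frac1{\sigma^2}\Big(\frac1n-\frac1b\Big)\le\frac{p}{(1-p)b\sigma^2}\le2(1-\kappa)\log M .$$

*Step 4: Tilting.* Let $Q$ be the law under which the signs in $J$ are independent with means $\vartheta_g$, all else being unchanged. Compare $r_g$ under $Q$ with $\vartheta_g+r_g$ under the original law. Both are bounded by $2$, their means agree, and their second moments differ by $\vartheta_g^2$. A second replacement argument gives
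$$|Q(\xi\in R_m)-F(\sigma\vartheta)|=O_\kappa\Big(\sum_{g\in J}\big(\vartheta_g^2\ell_g+\ell_g^{3/2}\big)\Big)=O_\kappa(T^{-1/2}).$$
Hence $Q(\xi\in R_m)\ge\kappa$ for large $T$.

*Step 5: Changing measure.* The log-likelihood ratio of $Q$ to the original law is $\sum_g\log(1+\vartheta_gr_g)$. For large $T$, its mean under $Q$ is at most
$$\tfrac12\sum_g\vartheta_g^2(1+\vartheta_g^2)\le(1-3\kappa/4)\log M,$$
and its variance is at most $2\|\vartheta\|^2\le4\log M$. For large $M$, Chebyshev's inequality shows that it exceeds $(1-\kappa/2)\log M$ with $Q$-probability at most $\kappa/2$. Therefore
$$F(0)\ge\tfrac\kappa2M^{-1+\kappa/2}.$$

*Step 6: Counting.* Remove the conditioning, and write $n_m$ for the value of $n$ in class $m$. Disjointness gives $\sum_m\Pr[\xi\in R_m]\le1$. So for large $M$,
$$\sum_{m\text{ typical}}\Pr[n_m\ge(1-p)b]\le\tfrac2\kappa M^{1-\kappa/2}\le\kappa M .$$
A uniformly random class is thus typical and has $n_m<(1-p)b$ with probability at least $1-2\kappa$. In that event, at least $pb-T/\kappa=b(p-\sigma/\kappa)$ of its clusters have conditional error above $1-2\kappa$. ∎

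For part (i), note that $\delta\to0$ and $\lambda'\to(1-\kappa)\lambda/(1+2\kappa)^2$. Apply Lemma A.2 and then let $\kappa\to0$.

For part (ii), put $v=b\delta^2$ and $\kappa=1/10$. Then $p\gtrsim\min\{1,v\log M\}$, while $\sigma/\kappa\le10v/B_0$. So for large $B_0$ we get $\mathcal E^*\gtrsim\min\{1,v\log M\}$ whenever $M$ exceeds an absolute constant. The next lemma covers the remaining values of $M$ and supplies the term $v\log(1/v)$, which completes the proof.

**Lemma A.3.** *If $M\ge2$, $b\delta\ge B_0$ and $v=b\delta^2\le1$, then $\mathcal E^*\gtrsim v\log(2/v)$.*

*Proof.* Take $\sigma=\delta/4$ and $\xi=\sigma(Z+\sum_mZ'_m\mathbf 1_{S_m})$, where all $Z_g$ and $Z'_m$ are independent with density $\psi^2$. By Prékopa's theorem, each function $F_m(u)=\Pr[u+\xi\in R_m]$ is log-concave.

Consider a probe with error $\epsilon$. We may assume $\epsilon\le1/16$. Some two classes $m,m'$ have error at most $2\epsilon$ each. The set $A=\{g\in S_m:F_m(e_g)\ge1/2\}$ then has size $n\ge(1-4\epsilon)b\ge3b/4$. For $u_m=\mathbf 1_A/n$, log-concavity gives
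$$1-F_m(u_m)\le-\log F_m(u_m)\le\frac2n\sum_{g\in A}(1-F_m(e_g))\le6\epsilon .$$
The same holds for $m'$. Since $R_m$ and $R_{m'}$ are disjoint, the Hellinger affinity of $u_m+\xi$ and $u_{m'}+\xi$ is at most $2\sqrt{6\epsilon}$.

On the other hand, $\|u_m-\mathbf 1_{S_m}/b\|^2=1/n-1/b\le6\epsilon/b$. So the shift $u_m-u_{m'}$ of $\xi$ is produced by a shift $h$ of $(Z,Z')$ with
$$\|h\|^2\le\frac2{\sigma^2}\Big(\frac{6\epsilon}b+\frac1{b^2}\Big),\qquad\|h\|_\infty\le\frac2{b\sigma}.$$
For large $B_0$, the affinity in coordinate $i$ is
$$\int\psi(z)\psi(z+h_i)\,dz\ge1-\tfrac12h_i^2\|\psi'\|_2^2\ge e^{-h_i^2\|\psi'\|_2^2}.$$

Affinity multiplies over independent coordinates and cannot decrease when a common map is applied. Hence, for large $B_0$, we have $2\sqrt{6\epsilon}\ge\frac12e^{-O(\epsilon/v)}$. This forces $\epsilon>0$ and $\epsilon\gtrsim v\log\frac1{96\epsilon}$.

If $96\epsilon\le\sqrt{v/2}$, the last inequality gives the lemma. Otherwise $\epsilon\gtrsim\sqrt v\gtrsim v\log(2/v)$. ∎

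### A.6. Proposition 5.2

**Part (i).** We need an exactly consistent instance with error at least $b\delta^2/8192$. Choose a power of two $q$ with $b\delta/64<q\le b\delta/32$, so that $q\ge8$.

Following DeVore (2007), take $n=8q^2$ distinct polynomials of degree at most two over $\mathbb F_q$. The normalized indicators $v_i\in\mathbb R^{q^2}$ of their graphs have pairwise inner products in $[0,2/q]$.

By Sauer's lemma, halfspaces induce at most $(8e)^{n/8}$ patterns on these vectors. A Hamming ball of radius $n/16$ contains at most $(16e)^{n/16}$ patterns. The product of these counts is $(1024e^3)^{n/16}<2^n$. So after flipping the signs of some $v_i$, every vector $w$ has $w^\top v_i\le0$ for more than $n/16$ indices $i$.

Let $t=\lceil2/(q\delta)\rceil\le4/(q\delta)$, so that $nt\le b$. For $i\in[n]$ and $j\in[t]$, define
$$u_{ij}=t^{-1/2}v_i\oplus\Big(e_{ij}-\frac1t\sum_{k=1}^te_{ik}\Big).$$
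These are unit vectors, and their pairwise inner products have size at most $2/(qt)\le\delta$. Moreover $\sum_ju_{ij}=\sqrt t\,v_i\oplus0$. So every linear functional is non-positive on more than $n/16=q^2/2$ of them.

Pad this family to size $b$ with new orthonormal vectors, and give each class its own orthogonal copy. Use the resulting $G$ vectors as the centroids, and represent each cluster and its two views by its centroid. The instance is exactly consistent, with $\phi=0$ and $\rho_{G+1}\ge1/2$.

For each class $m$, apply the property above to $W_m-W_{m'}$ for any $m'\ne m$. The error in that class is at least $q^2/(2b)\ge b\delta^2/8192$.

**Part (ii).** Take $G$ components. Each consists of a main point of mass $(1-\epsilon)/G$ and a side point of mass $\epsilon/G$. The views are the points themselves. With probability $2\rho$ an augmentation resamples the point from its component, and otherwise it keeps the point. So it changes the point with probability at most $4\rho\epsilon$.

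With probability at least $2\rho$, two views of a sample are independent draws from its component. Among any $G+1$ parts, one contains no main point. Its conductance is at least $2\rho(1-\epsilon)\ge\rho$, so $\rho_{G+1}\ge\rho$.

Let $\mu_g=e_g$, and read cluster indices modulo $G$ and labels modulo $M$.

- In the first instance, both points of component $g$ have representation $e_g$. The main point has label $g$ and the side point has label $g+1$. Then $\eta=0$ and $\phi\le4\rho\epsilon$.
- In the second instance, both points have label $g$. The main point has representation $e_g$ and the side point has representation $e_{g+1}$. Then $\phi=0$ and $\eta\le4\rho\epsilon$.

In both instances, each representation is shared by a main point and a side point with different labels. Hence $\mathcal E(f)\ge\epsilon$. ∎
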